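# Sharp transportation budgets for distributionally robust stochastic programs with side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the transportation budget in the trimming-based model of Esteban-Pérez and Morales must be for the optimal value to bound the conditional expected cost of the optimal decision. For arbitrary costs, we remove from their radius the factor that diverges as the retained mass tends to zero, and obtain the optimal order for covering the conditional distribution. For costs of finite pseudo-dimension, we show that a small excess over the minimum feasible budget gives an exact finite sample guarantee, and we prove a matching lower bound. We also identify the limit of the model as a Rényi-divergence problem. It follows that, outside degenerate cases, the optimal value is consistent if and only if the budget is asymptotic to the minimum one. The original budget fails this test. Ours passes it and yields the minimax rate $N^{-2/(d_z+4)}$ up to a logarithm, where $N$ is the sample size and $d_z$ the number of features.

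## 1. Introduction

Many decisions under uncertainty are taken after observing *features* $z\in\mathbb R^{d_z}$ that help predict the uncertain parameters $y\in\mathbb R^{d_y}$ (Bertsimas and Kallus 2020). The relevant objective is then a conditional expectation, whereas the data come from the joint distribution. Distributionally Robust Optimization (DRO) can supply, along with a decision, a *certificate* that bounds its conditional expected cost with high probability.

Esteban-Pérez and Morales (2022), hereafter EM, build such a certificate by letting an adversary select a fraction $\alpha$ of the sample and transport it to the observed context within a budget. Their Theorem 4 gives a budget under which the certificate is valid. They point out its curse of dimensionality and leave open whether the small radii of Gao (2023) have a conditional counterpart. Closely related models are reformulated by Nguyen et al. (2021), Xie and Li (2025) and Li and Wu (2026).

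Other guarantees concern estimators whose weights are fixed by the features. Bénézet et al. (2024) and Wang et al. (2024) bound the Wasserstein error of such estimators, with exponents that deteriorate with $d_y$. Srivastava et al. (2021) reach the rate $N^{-2/(d_z+4)}$ for a variance-regularized kernel method, through asymptotic moderate deviations. Fang et al. (2026) give finite sample bounds for an ambiguity set tailored to the cost, with the Lipschitz rate $N^{-1/(d_z+2)}$ as benchmark. Without side information, the guarantee of Gao (2023) has an additive remainder, which Azizian et al. (2023) and Le and Malick (2025) remove under nondegeneracy conditions. None of these results applies directly to trimmings, where the adversary chooses the weights after seeing the outcomes.

We contribute the following, with $d=d_z+d_y$ and $p$ the order of the Wasserstein distance.

1. *Optimal coverage radius.* For $p=1$ and $d\ge3$, the radius of EM has order $N^{-1/d}/\alpha+\alpha^{1/d_z}$, which is at best $N^{-1/(d(d_z+1))}$. Under their assumptions we replace it by the sharp order $N^{-1/d}+\alpha^{1/d_z}$ (Theorem 1).

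2. *Sharp finite sample guarantee.* Our main result, Theorem 2, bounds the required excess over the minimum budget by an expression in which $d_y$ enters only through the pseudo-dimension of the costs. The guarantee has no remainder and needs no continuity, convexity or variance condition. Theorem 3 shows that its sampling and bias terms are necessary, logarithms included.

3. *Consistency and rate.* We find the limit of the certificate (Theorem 4) and deduce that the budget in EM's guarantee makes it inconsistent. With our budget it is both valid and nearly minimax optimal (Corollary 2).

Several ideas are borrowed. Theorem 1 uses dyadic matching as in Fournier and Guillin (2015), and del Barrio and Matrán (2013) found the rate $N^{-1/d}$ for incomplete transportation at a fixed trimming level. Si et al. (2021) observed that moving the points near a boundary has a quadratic aggregate cost. That mechanism links our model to the variance regularization of Duchi and Namkoong (2019).

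Section 2 presents the model and our tools, Section 3 the results, and Section 4 the conclusions. Proofs not given in the text are in the Appendix. We number the results of EM as in their extended version.

**Notation.** We write $t_+=\max(t,0)$, $\mathbb I$ for an indicator, and $\mathcal W_p$ for the Wasserstein distance of order $p\ge1$. Set
$$a=p/d_z,\qquad k=1+1/a.$$
Positive constants $c,C$ depend only on $p$, $d_z$ and the exponent $s$ of Assumption 1. Constants $c',C'$ may also depend on the distribution, its support and the norm. All may change from line to line. We use Chernoff's bounds for a binomial variable $Z$ in the form $\mathbb P(Z\le n/2)\le e^{-n/8}$ if $\mathbb EZ\ge n$, and $\mathbb P(Z\ge2n)\le e^{-n/3}$ if $\mathbb EZ\le n$.

## 2. Distributionally robust optimization based on trimmings

### 2.1. Preliminaries and motivation

Let $\widehat\xi_i=(\widehat z_i,\widehat y_i)$, $i\le N$, be independent with law $\mathbb Q$ and empirical measure $\widehat{\mathbb Q}_N$. The norm satisfies $\|(z,y)\|\ge\max(\|z\|,\|y\|)$, where $\|z\|=\|(z,0)\|$ and $\|y\|=\|(0,y)\|$. The vector $y$ lies in a compact set $\Xi_y$ of diameter $D$.

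We condition on $\widetilde\Xi=\{z^*\}\times\Xi_y$, and write $\mathbb Q_*$ and $\mathbb E_*$ for the conditional law and expectation. The cost $f(x,y)$ is Borel on $X\times\Xi_y$, with $X$ a Borel set, and each $f(x,\cdot)$ is bounded. Put $J(x)=\mathbb E_*f(x,y)$ and $J^*=\inf_XJ$.

Given $\alpha\in(0,1]$, let $K=N\alpha$. The trimming set $\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N)$ consists of the measures $\sum_ib_i\delta_{\widehat\xi_i}$ with $b$ in $\mathcal B=\{b:0\le b_i\le1/K,\ \sum_ib_i=1\}$. The model of EM is $\widehat J_N=\inf_{x\in X}\widehat J_N(x)$, where
$$\widehat J_N(x)=\sup\Big\{\mathbb E_Qf(x,y):\ Q(\widetilde\Xi)=1,\ \mathcal W_p^p\big(\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N),Q\big)\le\rho\Big\}.$$
A minimizer $\widehat x_N$ has the *finite sample guarantee* at level $\beta\in(0,1)$ if
$$\mathbb P\big[J(\widehat x_N)\le\widehat J_N\big]\ge1-\beta.\tag{1}$$
For $p\ne d/2$ and large $N$, Theorem 4 of EM proves (1) for feasible budgets with $\rho^{1/p}$ at least of order
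$$\alpha^{-1/p}\Big(\frac{\log(e/\beta)}N\Big)^{1/\max(d,2p)}+\alpha^{\min(1,2/p)/d_z}.$$

Let $r_i=\|\widehat z_i-z^*\|$, and let $\widehat r$ be the $\lceil K\rceil$-th smallest $r_i$. By linear programming duality, the minimum feasible budget is
$$\underline\epsilon^p=\min_{b\in\mathcal B}\sum_ib_ir_i^p=\max_{t}\Big\{t-\frac1K\sum_i(t-r_i^p)_+\Big\},\tag{2}$$
and the maximum is attained at $t=\widehat r^{\,p}$. Our object of study is the *excess budget* $\Delta=\rho-\underline\epsilon^p\ge0$. If $\Delta>0$, Slater's condition holds, and Theorem 1 of EM gives
$$\widehat J_N(x)=\inf_{\lambda>0,\,\theta\in\mathbb R}\Big\{\lambda\rho+\theta+\frac1K\sum_i\Big(\sup_{y\in\Xi_y}\big[f(x,y)-\lambda\|(z^*,y)-\widehat\xi_i\|^p\big]-\theta\Big)_+\Big\}.\tag{3}$$
The value $\lambda=0$ can be omitted by continuity.

### 2.2. The distribution near the context

**Assumption 1.** The law $\mathbb Q$ has a density $\phi$ with $\phi_0=\int\phi(z^*,y)\,dy\in(0,\infty)$, and $\mathbb Q_*$ has density $\phi(z^*,\cdot)/\phi_0$. There are $s\in(0,2]$, $r_0>0$ and a function $\ell\ge0$ with $A^2=\mathbb E_*\ell^2<\infty$ such that
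$$\Big|\frac{\phi(z^*+v,y)+\phi(z^*-v,y)}2-\phi(z^*,y)\Big|\le\|v\|^s\,\ell(y)\,\phi(z^*,y),\qquad\|v\|\le r_0.$$

This is assumed throughout. Assumption 2 of EM implies it with $s=2$, because the linear term of their expansion cancels. In their example of a twice differentiable density with bounded derivatives that is bounded away from zero, $\ell$ is bounded.

Let $m(t)=m(1)t^{d_z}$ be $\phi_0$ times the volume of a ball of radius $t$ in $\mathbb R^{d_z}$. Define $h$, $u_i$ and $\pi$ by
$$m(h)=\alpha,\qquad u_i=(r_i/h)^{d_z},\qquad\pi(t)=\mathbb Q_*\big(\ell\,t^s>1/2\big).$$
Thus $r_i^p=h^pu_i^a$, and $\pi(t)\le4A^2t^{2s}$ by Markov's inequality.

Polar coordinates and the symmetry $v\mapsto-v$ give, for bounded $\psi$ vanishing when $u>(r_0/h)^{d_z}$,
$$\mathbb E\Big[\frac1K\sum_i\psi(u_i,\widehat y_i)\Big]=\mathbb E_*\int_0^\infty\psi(u,y)\,w(u,y)\,du,\tag{4}$$
where $w\ge0$ and $|w(u,y)-1|\le\ell(y)h^su^{s/d_z}$. In particular, for $t\le r_0$ and Borel $F\subseteq\{\ell\,t^s\le1/2\}$,
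$$\Big|\frac{\mathbb Q(\|z-z^*\|\le t)}{m(t)}-1\Big|\le At^s,\qquad\mathbb Q(\|z-z^*\|\le t,\ y\in F)\ge\tfrac12m(t)\,\mathbb Q_*(F).\tag{5}$$

### 2.3. Towards a uniform guarantee

The *pseudo-dimension* of a class of functions $g$ is the Vapnik–Chervonenkis dimension of the sets $\{(y,t):g(y)>t\}$. Let $V\ge1$ bound the pseudo-dimension of
$$\mathcal G=\big\{(f(x,\cdot)-\theta)/\mu:\ x\in X,\ \theta\in\mathbb R,\ \mu>0\big\}.$$

**Example 1.** If each $f(x,\cdot)$ is a maximum of $n$ affine functions, one may take $V=2n(d_y+1)\log_2(3n)$, whatever $X$ is (Blumer et al. 1989, Lemma 3.2.3). The newsvendor and mean-CVaR portfolio problems of EM have $n=2$.

The next lemma is an instance of offset symmetrization (see Liang et al. 2015).

**Lemma 1.** *Let $\Psi$ be a Borel-parametrized class of functions with values in $[-1,1]$ and pseudo-dimension at most $V$. With probability at least $1-\beta$, every $\psi\in\Psi$ satisfies*
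$$\sum_i\psi(\widehat\xi_i)\ge N\,\mathbb E_{\mathbb Q}[\psi-\psi^2]-4-8V\log(4N^2+1)-8\log(1/\beta).$$

## 3. Finite sample guarantees and consistency

### 3.1. The case of arbitrary costs

Guarantee (1) holds for every cost if $\mathbb Q_*$ is feasible for the adversary with probability $1-\beta$. We first find the radius that this requires.

**Theorem 1 (Optimal coverage radius).** *Put $\vartheta=0$ if $\ell$ is bounded, and $\vartheta=p/(2s)$ otherwise. Suppose that $\vartheta\le1$ and $p+\vartheta d_z<d$, which is automatic if $p=1$ and $s=2$. If $\alpha\le c'$ and $\log(e/\beta)\le c'N$, then with probability at least $1-\beta$,*
$$\mathcal W_p\big(\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N),\mathbb Q_*\big)\le C'\Big[\Big(\frac{\log(e/\beta)}N\Big)^{1/d}+\alpha^{1/d_z}\Big].$$
*Hence (1) holds for feasible budgets with $\rho^{1/p}$ at least this large. If $\phi$ is bounded, the distance is at least $c'(N^{-1/d}+\alpha^{1/d_z})$ with probability at least $1/2$.*

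*Proof.* Fix $\bar r\in(0,r_0]$, with $\pi(\bar r)=0$ if $\ell$ is bounded. Let $\zeta=2^{-n}$ be the smallest power of two such that $N\zeta^d\ge\log(e/\beta)$ and $m(\bar r\zeta)\ge4\alpha$. Then $n\ge0$ if $c'$ is small. For $0\le j\le n$, set
$$\zeta_j=2^j\zeta,\qquad t_j=\bar r\,\zeta^\vartheta\zeta_j^{1-\vartheta}\le\bar r\zeta_j.$$
Let $\nu$ be the restriction of $\mathbb Q_*$ to $\{\ell\,t_n^s\le1/2\}$. The omitted mass is $\pi(t_n)\le C'\zeta^p$. Take nested dyadic partitions of $\Xi_y$, the $j$-th having at most $\zeta_j^{-d_y}$ cells of diameter at most $C'\zeta_j$.

Call a set $F$ *short at level $j$* if fewer than $K\nu(F)$ samples have $r_i\le t_j$ and $\widehat y_i\in F$. By (5), this count has mean at least $Nm(t_j)\nu(F)/2\ge2K\nu(F)$. So $F$ is short with probability at most $\exp(-Nm(t_j)\nu(F)/16)$.

The union $F_j$ of the short cells of level $j$ is empty or short. Take a union bound over all unions of cells, allotting probability $\beta\zeta_j/4$ to level $j$. With probability at least $1-\beta/2$, for all $j$,
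$$\nu(F_j)\le\frac{C'\zeta_j^{-d_y}\log(e/\beta)}{Nm(t_j)}\le C'2^{-j(d-\vartheta d_z)}.$$
Also, with probability at least $1-\beta/2$, at least $K$ samples have $r_i\le\bar r$.

Give each sample capacity $1/K$. For $j=0,\dots,n$ in turn, and in each cell $E$ that is not short, serve the remaining part of $\nu|_E$ from the samples with $r_i\le t_j$ and $\widehat y_i\in E$. This is possible because their total capacity is at least $\nu(E)$ and they have so far served only $E$. Stage $j$ costs at most $C'\zeta_j^p$ per unit of mass, and leaves $\nu$ unserved only on $F_j$.

Finally, serve the rest of $\mathbb Q_*$ from the unused capacity within distance $\bar r$, at unit cost at most $(\bar r+D)^p$. The total cost is at most
$$C'\Big(\zeta^p+\sum_{j=0}^n\zeta_j^p\,\nu(F_j)+\pi(t_n)\Big)\le C'\zeta^p\sum_{j\ge0}2^{j(p+\vartheta d_z-d)}\le C'\zeta^p.$$

Now let $\phi$ be bounded. For $t=c'N^{-1/d}$, the expected $\mathbb Q_*$-mass of the points within distance $t$ of the sample is at most $C'Nt^d\le1/8$. For $t=c'\alpha^{1/d_z}$, the expected capacity of the samples with $r_i\le t$ is at most $1/8$. In each case, Markov's inequality shows that with probability at least $3/4$ every plan moves half of the mass by at least $t$. ∎

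### 3.2. The case of finite pseudo-dimension

Coverage of $\mathbb Q_*$ is more than (1) needs. Write
$$\Gamma=V\log(eN)+\log(2/\beta),\qquad C_0=\max(32,\ 8\cdot2^{1/a}).$$

**Theorem 2 (Finite sample guarantee).** *Let $p\ge1$, and choose $R\in(0,r_0]$ with $\pi(R)\le1/2$. Suppose that $\Gamma/N\le\alpha\le m(R)/C_0$ and*
$$\Delta\ge C\Big[h^p\Big(\frac\Gamma K+A^2h^{2s}\Big)+(R+D)^p\Big(\frac\Gamma{Nm(R)}+\pi(R)\Big)\Big].\tag{6}$$
*Then, with probability at least $1-\beta$, we have $J(x)\le\widehat J_N(x)$ for all $x\in X$. In particular, (1) holds.*

If $\ell$ is bounded, we can fix $R$ with $\pi(R)=0$. If moreover $p\le d_z$, as is always true for $p=1$, it suffices to take
$$\rho=\underline\epsilon^p+C'h^p\big(\Gamma/K+h^{2s}\big).$$
Since $\underline\epsilon^p$ has order $h^p$, this is a vanishing relative excess when $h\to0$ and $K/\Gamma\to\infty$.

*Proof.* Set
$$U=(R/h)^{d_z},\quad\Lambda=(R+D)^p/h^p,\quad g_0=2\cdot8^a,\quad u_0=g_0^{1/a},\quad T=\max(8,\ g_0,\ 8\Lambda/U).$$
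Then $U\ge\max(32,u_0)$ and $\Lambda\ge U^a$. Since $k>1$, there is $c_1>0$ such that
$$(g^k-1)/k\ge g-1+c_1(g-1)^2,\qquad0\le g\le g_0.$$
Let $\gamma=\min\{1/2,\ c_1/(2u_0)\}/T$. For real $g$, define
$$\psi(g,u)=\min\big\{(g-u^a)_+-(1-u^a)_+,\ T\big\}\,\mathbb I_{\{u\le U\}},$$
$$I(g,y)=\int_0^U\big[\psi(g,u)-\gamma\psi(g,u)^2\big]\,w(u,y)\,du.$$

*Step 1: two events.* The function $\psi$ has values in $[-1,T]$, and is continuous and nondecreasing in $g$. For fixed $u$ and $t$, the set $\{g:\psi(g,u)>t\}$ is therefore empty, the real line, or of the form $(t',\infty)$. So the class of functions $\gamma\psi(g(y),u)$, $g\in\mathcal G$, has pseudo-dimension at most $V$. By Lemma 1 and (4), with probability at least $1-\beta/2$,
$$\frac1K\sum_i\psi(g(\widehat y_i),u_i)\ge\mathbb E_*I(g(y),y)-\frac{CT\Gamma}K\qquad\text{for all }g\in\mathcal G.\tag{7}$$
By (5), the number of samples with $r_i\le R$ has mean at least $KU/4$. It is thus at least $2K$ with probability at least $1-e^{-KU/32}\ge1-\beta/2$. We work on both events.

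*Step 2: a pointwise inequality.* We claim that, for every real $g\le2\Lambda$ and every $y$,
$$I(g,y)\ge g-1-Ch^{2s}\ell(y)^2-2\Lambda\,\mathbb I_{\{\ell(y)R^s>1/2\}}.\tag{8}$$
Since $\psi(g,\cdot)=\psi(0,\cdot)$ for $g<0$, we may assume $g\ge0$.

Suppose first that $g\le g_0$. Neither truncation in $\psi$ is active, $|\psi|\le|g-1|$, and $\psi$ vanishes for $u>u_0$. Direct integration gives $\int\psi\,du=(g^k-1)/k$. On $[0,u_0]$ we have $|w-1|\le Ch^s\ell(y)$ and $|\psi-\gamma\psi^2|\le2|g-1|$. Hence
$$I(g,y)\ge g-1+(c_1-\gamma u_0)(g-1)^2-C|g-1|\,h^s\ell(y).$$
As $\gamma u_0\le c_1/2$, completing the square proves (8).

Suppose now that $g_0<g\le2\Lambda$. Then $0\le\psi\le T$, so $\psi-\gamma\psi^2\ge\psi/2\ge0$. This proves (8) if $\ell(y)R^s>1/2$. Otherwise $w\ge1/2$ on $[0,U]$. Put $t=g/2\in(8^a,\Lambda]$. For $u^a\le t$,
$$(g-u^a)_+-(1-u^a)_+=g-\max(u^a,1)\ge t.$$
Therefore
$$I(g,y)\ge\tfrac14\min(t,T)\min(t^{1/a},U).$$
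The products $t\cdot t^{1/a}$, $tU$ and $TU$ are all at least $8t$. So is $Tt^{1/a}$: for $a\le1$ because $T\ge8$, and for $a>1$ because
$$t^{1-1/a}\le\Lambda^{1-1/a}\le\Lambda/U\le T/8.$$
Thus $I(g,y)\ge2t=g$, which proves the claim.

*Step 3: the dual problem.* Fix $x$, $\lambda>0$ and $\theta$, and put $g=(f(x,\cdot)-\theta)/(\lambda h^p)\in\mathcal G$. The objective in (3), minus $J(x)$, equals $\lambda h^pS$, where
$$S=\frac\rho{h^p}+\frac1K\sum_i(S_i)_+-\mathbb E_*g,\qquad S_i=\sup_{y\in\Xi_y}\Big[g(y)-\frac{\|(z^*,y)-\widehat\xi_i\|^p}{h^p}\Big].$$
It remains to show that $S\ge0$. Let $G=\sup g$.

If $G>2\Lambda$, every sample with $r_i\le R$ has $S_i\ge G-\Lambda\ge G/2$. There are at least $2K$ of them, so $S\ge G-\mathbb E_*g\ge0$.

If $G\le2\Lambda$, use $S_i\ge g(\widehat y_i)-u_i^a$ and take $t=h^p$ in (2). With (7) and (8), this gives
$$S\ge\frac\Delta{h^p}+\frac1K\sum_i\psi(g(\widehat y_i),u_i)-\mathbb E_*(g-1)\ge\frac\Delta{h^p}-C\Big(\frac{T\Gamma}K+A^2h^{2s}+\Lambda\pi(R)\Big).$$
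Since $T\le C+8\Lambda/U$ and $KU=Nm(R)$, condition (6) makes the right-hand side nonnegative. ∎

The two cases of Step 2 explain the result. Moderate fluctuations of the cost are absorbed by exchanging points near the edge of the neighborhood, which yields the quadratic gain. Rare costly outcomes that the neighborhood misses are supplied by more distant samples, so no variance condition is needed.

**Theorem 3 (Necessity of the excess budget).** *Let $v\ge1$ be an integer, $\alpha\le1/8$, $K\ge Cv$ and $h=\alpha^{1/d_z}$. Suppose that*
$$\Delta<c\Big[h^p\Big(\frac{v\log(K/v)}K+h^{2s}\Big)+\frac{v\log(N/v)}N\Big].$$
*Then there is an instance, in a suitable dimension $d_y$, for which $\mathbb P[J(\widehat x_N)>\widehat J_N]\ge1/2$. It has $m(1)=r_0=1$, $\ell\le1$, $D\le3$ and $V\le Cv$, and its costs are $1$-Lipschitz in $y$.*

For bounded $\ell$, the two theorems thus determine the smallest uniformly valid excess up to constants, whenever $K/V$ grows as a power of $N$ and $1/N\le\beta<1/2$.

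### 3.3. Asymptotic consistency

A valid certificate may still stay far above $J^*$. To study this, we isolate the effect of reweighting through
$$H_N(x)=\max\Big\{\sum_ib_if(x,\widehat y_i):\ b\in\mathcal B,\ \sum_ib_ir_i^p\le\rho\Big\}\le\widehat J_N(x).$$
By weak duality, for all $\mu>0$ and $\theta\in\mathbb R$,
$$H_N(x)\le\theta+\frac{\mu\rho}{h^p}+\frac1K\sum_i\big(f(x,\widehat y_i)-\theta-\mu u_i^a\big)_+.\tag{9}$$
Limits of random variables in this subsection are in probability.

**Theorem 4 (Limit of the certificate).** *Let $X$ be compact and $f$ continuous. Suppose that $\alpha\to0$, $K\to\infty$ and $\rho/\underline\epsilon^p\to\tau\in[1,\infty)$. Then $\underline\epsilon^p/h^p\to1/(1+a)$ and $\sup_X|\widehat J_N(x)-J_\tau(x)|\to0$, where*
$$J_\tau(x)=\sup\big\{\mathbb E_*[\varphi(y)f(x,y)]:\ \varphi\ge0,\ \mathbb E_*\varphi=1,\ \mathbb E_*\varphi^{1+a}\le\tau\big\}.$$

The limiting ambiguity set is a Rényi ball of order $1+p/d_z$, even though $\rho\to0$.

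*Proof.* For bounded $\psi$ with bounded support in $u$,
$$\frac1K\sum_i\psi(u_i,\widehat y_i)\to\mathbb E_*\int_0^\infty\psi(u,y)\,du.\tag{10}$$
Indeed, the mean converges by (4) and the variance is $O(1/K)$. It follows that $\widehat r/h\to1$, and that $K^{-1}\sum_i(t-u_i^a)_+\to t^k/k$ for each $t>0$. By (2) and monotonicity in $t$, we get $\underline\epsilon^p/h^p\to1-1/k=1/(1+a)$. In particular, $\rho\to0$.

For each $\varepsilon>0$, uniform continuity gives $M_\varepsilon$ with $|f(x,y)-f(x,y')|\le\varepsilon+M_\varepsilon\|y-y'\|^p$. Hence $0\le\widehat J_N(x)-H_N(x)\le\varepsilon+M_\varepsilon\rho$. Both $H_N(x)$ and $J_\tau(x)$ are $1$-Lipschitz in $f(x,\cdot)$ for the uniform norm. By compactness, it suffices to show that $H_N(x)\to J_\tau(x)$ for a fixed $x$.

By (10), the right-hand side of (9) tends to
$$\theta+\frac{\mu\tau}{1+a}+\frac{\mu^{1-k}}k\,\mathbb E_*(f-\theta)_+^k.$$
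Its infimum over $\mu$ is $\theta+\tau^{1/(1+a)}\|(f-\theta)_+\|_{L^k(\mathbb Q_*)}$. For $\tau>1$, the infimum of this over $\theta$ equals $J_\tau(x)$ (Duchi and Namkoong 2021, Lemma 1). For $\tau=1$, it tends to $J(x)=J_1(x)$ as $\theta\to-\infty$. This proves the upper bound.

For the lower bound, the nearest-neighbor weights that solve (2) are always feasible, and their value tends to $J(x)$ by (10). This settles $\tau=1$.

For $\tau>1$, take a bounded feasible $\varphi$ with $\mathbb E_*\varphi^{1+a}<\tau$. Such densities approach the supremum, as one sees by mixing with $1$, truncating and normalizing. Choose $\kappa>1$ with $\kappa^a\mathbb E_*\varphi^{1+a}<\tau$, and put equal weights on the samples with $u_i\le\kappa\varphi(\widehat y_i)$. By (10), their number divided by $K$ tends to $\kappa$. Their transportation cost divided by $h^p$ tends to $\kappa^a\mathbb E_*\varphi^{1+a}/(1+a)<\tau/(1+a)$. So these weights are feasible with probability tending to one, and their value tends to $\mathbb E_*[\varphi f]$. ∎

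**Corollary 1 (Consistent budgets).** *Let $X$ be compact, $f$ continuous, $\alpha\to0$ and $K\to\infty$. Suppose that no minimizer of $J$ has a $\mathbb Q_*$-almost surely constant cost. Then $\widehat J_N\to J^*$ if and only if $\rho/\underline\epsilon^p\to1$.*

*Proof.* Sufficiency is the case $\tau=1$. For $\tau>1$, the density $1+\varepsilon(f(x,\cdot)-J(x))$ with small $\varepsilon>0$ shows that $J_\tau(x)>J(x)$ at every minimizer of $J$. As $J_\tau\ge J$ is continuous, $\min_XJ_\tau>J^*$. Since $\widehat J_N$ is nondecreasing in $\rho$, Theorem 4 applied to the budget $\tau\underline\epsilon^p$ shows that consistency forces $\mathbb P(\rho\ge\tau\underline\epsilon^p)\to0$. ∎

**Remark 1.** The proof of Theorem 4 in EM produces a radius of at least $(\alpha/\widetilde C)^{1/d_z}$, where $\mathbb Q(\|z-z^*\|\le t)\ge\widetilde Ct^{d_z}$ for small $t$. By (5), this radius is at least $h$. Their budget is therefore at least $(1+a+o(1))\underline\epsilon^p$, and its certificate is inconsistent in the setting of Corollary 1.

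The corollary also shows that the condition $\rho\to0$, used in Section EC.2 of their extended version, does not suffice for consistency. The proof there treats the weights as functions of the features alone, whereas the adversary's weights depend on the outcomes too.

### 3.4. Rate of convergence

In this subsection we assume that $\|(z,y)\|^2\ge\|z\|^2+\|y\|^2$. This covers the Euclidean norm and the $1$-norm used in EM's experiments.

**Theorem 5 (Accuracy of the certificate).** *Fix $x$ such that $f(x,\cdot)$ is $L$-Lipschitz, with standard deviation $\sigma$ under $\mathbb Q_*$. Let $q=\max(p,2)$ and $h\le cr_0$, and let the number $\eta\in(0,c]$ satisfy*
$$\eta^2\ge\frac\Delta{h^p}+\frac{\log(eN/\beta)}K+A^2h^{2s}.$$
*Then, with probability at least $1-\beta$,*
$$\widehat J_N(x)\le J(x)+C\big(\sigma\eta+LD\eta^2+Lh\,\eta^{2/q}\big).$$

**Corollary 2 (Validity and accuracy together).** *Let $J$ have a minimizer $x^*$ with $f(x^*,\cdot)$ $L$-Lipschitz. Take $h=(\Gamma/N)^{1/(d_z+2s)}$ and equality in (6), in either of the following settings.*

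*(i) The function $\ell$ is bounded, $p\le\min(d_z,4)$, and $R$ is fixed with $\pi(R)=0$.*

*(ii) We have $p\le2$ and $R=C_0^{1/d_z}h$, and the model and (6) use the rescaled norm $\|(z,hy/D)\|$.*

*If $\Gamma/N\le c'$, then with probability at least $1-2\beta$,*
$$J^*\le J(\widehat x_N)\le\widehat J_N\le J^*+C'L\Big(\frac\Gamma N\Big)^{s/(d_z+2s)}.$$
*Here $c'$ and $C'$ depend only on $p,d_z,s,m(1),r_0,A,D$ and, in (i), $R$.*

*Proof.* We have $\Gamma/K=h^{2s}/m(1)$. In (i), $\Gamma/N\le h^{p+2s}$. In (ii), the diameter becomes $h$, the Lipschitz constant becomes $LD/h$, and $\pi(R)\le CA^2h^{2s}$. In both settings $\Delta\le C'h^{p+2s}$.

Apply Theorem 2, and Theorem 5 at $x^*$ with $\eta=C'h^s$, noting that $\sigma\le LD$. In (i), the last term in Theorem 5 is at most $C'Lh^s$ because $1+2s/q\ge s$. In (ii), it equals $LD\eta$. ∎

Setting (ii) requires nothing of the distribution beyond the assumptions of EM, under which the exponent is $2/(d_z+4)$. This is the classical exponent of pointwise regression (Stone 1980). A standard application of Assouad's method shows that only the logarithm can be improved, in terms of both $N$ and $V$.

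**Proposition 1 (Minimax lower bound).** *Let $d_y=n\le N$, $X=[-1,1]^n$ and $f(x,y)=\langle x,y\rangle$, with the $1$-norm on $y$, so that $V\le n+1$ and $L=1$. For every decision rule $\widehat x$, there is a law with $m(1)=r_0=1$, $\ell\le1$ and $D\le3$ under which*
$$\mathbb P\Big[J(\widehat x)-J^*\ge\frac1{16}\Big(\frac n{11N}\Big)^{s/(d_z+2s)}\Big]\ge\frac14.$$

## 4. Conclusions

The statistical behavior of the trimming-based model is governed by the excess of its budget over the minimum feasible one. We have determined the order of the excess that a finite sample guarantee requires, and shown that consistency requires it to be negligible relative to the minimum budget. Both requirements can be met at once, at a nearly minimax rate. For the curse of dimensionality raised by EM, the answer has two parts: the dimension of the uncertainty can be removed from the exponent, while that of the features cannot be removed under their assumptions by any method.

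## Appendix. Proofs of theoretical results

### A.1. Proof of Lemma 1

Replace each $\psi$ by $\lceil N\psi\rceil/N$. This changes $N\mathbb E[\psi-\psi^2]-\sum_i\psi(\widehat\xi_i)$ by at most $4$. Let $Z$ be the supremum of this quantity over the rounded class. A rounded value is determined by $2N$ threshold comparisons. By Sauer's lemma, the rounded class thus has at most $M=(4N^2+1)^V$ restrictions to any $2N$ points.

For an independent copy $(\xi_i')$ of the sample, Jensen's inequality gives
$$\mathbb Ee^{Z/8}\le\mathbb E\sup_\psi\exp\Big(\frac18\sum_i\big[\psi(\xi_i')-\psi(\xi_i')^2-\psi(\widehat\xi_i)\big]\Big).$$
Swap each pair $(\widehat\xi_i,\xi_i')$ independently with probability $1/2$, and bound the supremum by the sum over restrictions. On averaging over the swaps, a pair with values $v,v'\in[-1,1]$ contributes the factor
$$e^{-(v^2+v'^2)/16}\cosh\Big(\frac{v'-v}8\Big(1-\frac{v+v'}2\Big)\Big)\le e^{-(v^2+v'^2)/16}\,e^{(v'-v)^2/32}\le1.$$
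Hence $\mathbb Ee^{Z/8}\le M$, and Markov's inequality completes the proof. ∎

### A.2. Proof of Theorem 3

Let $z$ be uniform on the unit ball around $z^*$, and use the norm $\|z\|+\|y\|_1$. Let $\Xi_y\subset\mathbb R^n$ be the union of the closed $1$-norm balls $E_1,\dots,E_n$ of radius $1/2$ around the unit vectors. These cells are at mutual distance $1$, and $D\le3$.

Consider a feasible plan, and let $\omega$ be the distance traveled. Mass leaving sample $i$ has $\omega\ge r_i$, so (2) gives
$$\rho\ge\mathbb E\omega^p=\widehat r^{\,p}-\mathbb E(\widehat r^{\,p}-\omega^p)_++\mathbb E(\omega^p-\widehat r^{\,p})_+\ge\underline\epsilon^p+\mathbb E(\omega^p-\widehat r^{\,p})_+.$$
Consequently, if $E$ is a union of cells and $\widehat r<t\le1$, every feasible $Q$ satisfies
$$Q(y\in E)\le\frac{\#\{i:r_i\le t,\ \widehat y_i\in E\}}K+\frac\Delta{t^p-\widehat r^{\,p}}.\tag{11}$$
It suffices to treat each of the three terms in the statement separately.

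*The two sampling terms.* Let $t=8^{1/d_z}h$ or $t=1$. Put $M=Nt^{d_z}$, which equals $8K$ or $N$, and $n=\lceil4M/\log(M/v)\rceil$. Let $y$ be uniform on $\Xi_y$ and independent of $z$. A decision selects $v$ cells, and its cost is the indicator of their union. Every decision then has
$$J(x)=v/n\ge v\log(M/v)/(8M).$$
On $j\ge v$ points, the costs have at most $(ej/v)^v$ restrictions. Each member of $\mathcal G$ takes two values, so each restriction yields at most $(j+1)^2$ threshold patterns. Hence $V\le Cv$.

Let $Z$ count the cells that contain no sample with $r_i\le t$. For $C$ large,
$$\mathbb EZ=n(1-t^{d_z}/n)^N\ge ne^{-2M/n}\ge n\sqrt{v/M}\ge40v.$$
The indicators of empty cells are negatively correlated, so $\operatorname{Var}Z\le\mathbb EZ$ and $\mathbb P(Z\ge v)\ge0.9$. By Chernoff's bound, $\widehat r\le4^{1/d_z}h$ with probability at least $0.9$. On both events, (11) gives $\widehat J_N\le\Delta/((1-2^{-a})t^p)$. The certificate therefore fails if $\Delta<c\,t^pv\log(M/v)/M$.

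*The bias term.* We may assume that $Kh^{2s}$ exceeds a large constant, since otherwise this term is dominated by the first one. Take $n=2$ and a single decision, with cost $\mathbb I_{E_1}$. Let $y$ be uniform within cells, with
$$\mathbb P(y\in E_1\mid z)=(1-\|z-z^*\|^s)/2.$$
Then $\ell=1$ and $J^*=1/2$. Put $\varepsilon=h^s/12$ and $t=(1+2\varepsilon)^{1/d_z}h$. The count in (11), with $E=E_1$, has mean
$$\frac K2(1+2\varepsilon)\Big(1-\frac{d_z\,t^s}{d_z+s}\Big)\le\frac K2(1+2\varepsilon)(1-4\varepsilon)\le K\Big(\frac12-\varepsilon\Big).$$
As $K\varepsilon^2$ is large, Chebyshev's inequality shows that, with probability at least $1/2$, this count is at most $K(1-\varepsilon)/2$ and $\widehat r\le(1+\varepsilon)^{1/d_z}h$. Then
$$\widehat J_N\le\frac{1-\varepsilon}2+\frac{C\Delta}{\varepsilon h^p},$$
which is below $1/2$ if $\Delta<ch^{p+2s}$. ∎

### A.3. Proof of Theorem 5

We may assume $L>0$. By (5) and Chernoff's bounds, $\widehat t=\widehat r^{\,p}/h^p$ lies in $[4^{-a},4^a]$ with probability at least $1-\beta/2$. We work on this event, on which $\underline\epsilon\le Ch$.

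*Displacement of the outcomes.* Under a feasible plan, let $r$ and $e$ be the distances traveled in $z$ and in $y$. Their $L^p$ norms satisfy
$$\|r\|_p^q+\|e\|_p^q\le\big\|(r^2+e^2)^{1/2}\big\|_p^q\le\rho^{q/p}.$$
The first inequality is the reverse Minkowski inequality if $p<2$, and superadditivity of $t\mapsto t^{p/2}$ if $p\ge2$. Since $\|r\|_p\ge\underline\epsilon$,
$$\|e\|_p^q\le(\underline\epsilon^p+\Delta)^{q/p}-\underline\epsilon^q\le Ch^q\eta^2.$$
The weights of the plan are feasible for $H_N(x)$. Hence $\widehat J_N(x)\le H_N(x)+CLh\,\eta^{2/q}$.

*Reweighting.* Put $\mu=\max(LD,\sigma/\eta)$ and $g=(f(x,\cdot)-J(x))/\mu$. Then $|g|\le1$, $\mathbb E_*g=0$ and $\mathbb E_*g^2\le\eta^2$. For $t\in[4^{-a},4^a]$, define
$$\psi_t(u,y)=(t+g(y)-u^a)_+-(t-u^a)_+.$$
Taking $\theta=J(x)-\mu\widehat t$ in (9) and using (2), we get
$$H_N(x)\le J(x)+\mu\Big[\frac\Delta{h^p}+\frac1K\sum_i\psi_{\widehat t}(u_i,\widehat y_i)\Big].$$
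The function $\psi_t$ is bounded by $|g|$ and vanishes for $u>(4^a+1)^{1/a}$. Moreover,
$$\int\psi_t\,du=\frac{(t+g)_+^k-t^k}k\le t^{k-1}g+Cg^2.$$
It follows that
$$\mathbb E_*\int(\psi_t+\psi_t^2)\,w\,du\le C\,\mathbb E_*g^2+Ch^s\,\mathbb E_*[|g|\ell]\le C\eta^2.$$
At each point, $\psi_t$ is monotone in $t$, so the class $\{-\psi_t\}$ has pseudo-dimension at most one. By Lemma 1 and (4), with probability at least $1-\beta/2$ we have $K^{-1}\sum_i\psi_t(u_i,\widehat y_i)\le C\eta^2$ for all $t$. Therefore $H_N(x)\le J(x)+C\mu\eta^2$, and $\mu\eta^2\le\sigma\eta+LD\eta^2$. ∎

### A.4. Proof of Proposition 1

Let $z$ be uniform on the unit ball around $z^*$. Define $r$ by $r^{d_z+2s}=n/(11N)$, and put $b(z)=(r^s-\|z-z^*\|^s)_+/2$. For $\omega\in\{-1,1\}^n$, let $y$ be uniform on the $1$-norm ball of radius $1/2$ around $\pm e_j$ with probability $(1\pm\omega_jb(z))/(2n)$. Assumption 1 holds with $\ell=1$, and
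$$J(x)-J^*=\frac{r^s}{2n}\sum_j(1+\omega_jx_j)\ge\frac{r^s}2F(x),$$
where $F(x)$ is the fraction of indices with $\omega_jx_j\ge0$.

Changing one $\omega_j$ gives a $\chi^2$-divergence of at most $4r^{d_z+2s}/(3n)$ per observation. The Kullback–Leibler divergence between the two sample laws is thus at most $4/33$. By Pinsker's inequality, their total variation distance is at most $1/4$.

For uniform $\omega$, each event $\{\omega_j\widehat x_j\ge0\}$ therefore has probability at least $3/8$. So $\mathbb EF(\widehat x)\ge3/8$ for some $\omega$. Since $F\le1$, this implies $\mathbb P(F(\widehat x)\ge1/8)\ge1/4$. ∎
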